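# An Asymptotically Sharp Density Threshold for Counting Diffusing Targets in Planar Clutter with the Optimal Multi-target Filter

Claude

*Autonomous unpublished manuscript*

**Abstract—** This article shows that the ability of the exact multi-target Bayes filter to count targets undergoes a phase transition, and locates the transition in heavy clutter. On a two-dimensional torus, $n$ targets on average, at density $\rho$, perform independent Gaussian random walks with unit step variance. Their positions are measured with Gaussian noise and detection probability $p$, in uniform Poisson clutter of intensity $\kappa$. Let $\rho_*=\exp(-4\pi\kappa/p^2)$. For each $\varepsilon\in(0,1)$ and all sufficiently large $\kappa$, the following holds as the region grows. If $\rho\le\rho_*^{1+\varepsilon}$, a fixed population is counted exactly from $\log^5 n$ scans with probability tending to one. With a constant mean number of births and deaths per scan, the steady-state mean error is at most polylogarithmic in $n$. If $\rho\ge\rho_*^{1-\varepsilon}$, order $n$ scans are needed and the steady-state error has order $n^{1/4}$. The optimal filter then gains only a constant factor over averaging the number of measurements. When $p<1$, both regimes occur at every clutter level, including zero.

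**Index Terms—** Multi-target Tracking, Optimal Filtering, Random Finite Sets, Target Number Estimation, Phase Transitions, Directed Polymers.

## I. INTRODUCTION

In the random finite set (RFS) formulation of tracking, the number of targets is part of the state to be estimated [16]. Vo, Singh and Doucet [20] placed the resulting Bayes recursion on a measure theoretic footing. They also gave convergent particle approximations of it and of the Probability Hypothesis Density (PHD) filter. In their simulations the estimated target number deteriorates as clutter increases, which they relate to the number of false alarms per measurement gate. They caution that a sufficiently hostile environment defeats every algorithm. This raises a basic question: at what point does the optimal filter itself lose count?

Later work improved the treatment of target number [17] and analysed the stability of approximate recursions and their particle versions [8]. Such results do not say what the exact posterior knows. That question is difficult because the posterior involves all associations among many targets over many scans.

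This article answers it for long-lived, diffusing targets in the plane. In sparse scenes, the optimal filter exploits the fact that targets are discrete and persistent, and corrects counting errors much as a decoder corrects bit errors. In crowded scenes, one additional target can hide among the others, and the positions of the measurements improve the count by at most a constant factor. In heavy clutter the change occurs at

$$\log(1/\rho)=(1+o(1))\,4\pi\kappa/p^2,\qquad \kappa\to\infty. \tag{1}$$

The measurement noise does not appear in (1).

Two lines of earlier work are closest. The first treats a single target in noisy images as a planted directed polymer [14], [18]. It is argued in [18] that optimal tracking of one diffusing target in the plane succeeds at any positive contrast. The time scale $1/\rho_*$ is the analogue of the scale at which a planar polymer passes from weak to strong disorder [5]–[7]. The second line is the study of charge sharpening in physics, where the time needed to learn a conserved particle number is predicted to change abruptly with the measurement rate [1], [3], [11]. Those predictions rest mainly on replica field theory and simulation. To our knowledge, the two regimes have not been established for the multi-target Bayes filter, and the law (1) is new.

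Several tools are borrowed. Our local statistic adapts the multilinear form of Berger and Lacoin [6]. Decoding a conserved flow follows the idea of topological error correction [9], with a hierarchy of errors as in [10] and a decoupling argument of the kind used in [13], [19]. The lower bound uses unpredictable paths [4], in a version of the construction of [12]. Such paths were applied to detection in [2]. The main additional ingredient is an exchange argument, which lets an extra target follow such a path without any individual target moving abnormally for long. The versions needed here are proved below.

Section II specifies the model and states the results. Sections III and IV treat sparse and crowded scenes, and Section V lists what remains open. The supporting lemmas are proved in Appendices A and B.

## II. THE COUNTING PROBLEM

### A. Random Finite Set Model

The state and observation spaces are both $E=(\mathbf R/L\mathbf Z)^2$, where $L$ is a positive integer. Between scans, each target independently dies with probability $\mu\in[0,1)$, or else moves by an $\mathcal N(0,I)$ step. Births form a Poisson RFS of uniform intensity $\rho\mu$, and there is no spawning. The target sets $X_k$, $k\in\mathbf Z$, are stationary, each being Poisson with intensity $\rho>0$. Write $N_k=|X_k|$ and $n=\rho L^2$.

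At each scan, a target at $x$ is detected with probability $p\in(0,1]$ and then yields an $\mathcal N(x,\sigma^2I)$ measurement, where $\sigma>0$. The measurement set $Z_k$ also contains independent Poisson clutter of uniform intensity $\kappa\ge0$. All parameters are known. The quantity of interest is

$$e_k=\min_{\widehat N}\mathbf E\,|\widehat N(Z_{1:k})-N_k|.$$

The minimum is attained by an integer median of the cardinality distribution of the Bayes filter. In particular, that median is wrong with probability at most $e_k$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line and never depend on $L$, $k$ or $\mu$.

A simple benchmark ignores where the measurements are. Put

$$h=\max(1/k,\sqrt\mu),$$

and average $(|Z_t|-\kappa L^2)/p$ over the last $\ell=\lfloor1/h\rfloor$ scans. Given the target numbers, these terms are independent with means $N_t$, and their expected variances are at most $Cn$. Also $\mathbf E(N_k-N_t)^2\le2n\mu\ell$. The mean squared error is therefore at most $Cn/\ell+2n\mu\ell$, so for all parameter values

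$$e_k\le C\sqrt{nh}. \tag{2}$$

### B. The Two Regimes

Fix $p$, $\sigma$ and $\varepsilon\in(0,1)$, and let $\rho_*=\exp(-4\pi\kappa/p^2)$.

**Proposition 1.** *There is $\rho_0=\rho_0(p,\sigma,\varepsilon)>0$ with the following property. Fix $\kappa\ge0$ and $\rho\le\min(\rho_0,\rho_*^{1+\varepsilon})$. Then for all sufficiently large $n$, all $\mu\in[0,1)$ and all $k\ge\log^5n$,*

$$e_k\le \frac1n+n\mu\log^{20}n. \tag{3}$$

**Proposition 2.** *There are $\kappa_0=\kappa_0(p,\sigma,\varepsilon)$ and, for $p<1$, $\rho_1=\rho_1(p)$ with the following property. Fix $\rho$ and $\kappa$ such that either*

*(a) $\kappa\ge\kappa_0$ and $\rho\ge\rho_*^{1-\varepsilon}$, or*

*(b) $p<1$ and $\rho\ge\rho_1$.*

*Then, whenever $\mu$ is sufficiently small and $nh$ is sufficiently large,*

$$\big\|\mathrm{Law}(N_k,Z_{1:k})-\mathrm{Law}(N_k+1,Z_{1:k})\big\|_{TV}\le\frac C{\sqrt{nh}}, \tag{4}$$

*and $c\sqrt{nh}\le e_k\le C\sqrt{nh}$.*

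For large $\kappa$ we have $\rho_*\le\rho_0$, so the two propositions together give (1). The table shows two consequences as $n\to\infty$.

| | Sparse (Proposition 1) | Crowded (Proposition 2) |
|---|---|---|
| Scans needed for $e_k\le1/10$ when $\mu=0$ | at most $\log^5n$ | $\Theta(n)$ |
| $e_k$ for all $k\ge\sqrt n$, at a fixed total birth rate $n\mu>0$ | $O(\log^{20}n)$ | $\Theta(n^{1/4})$ |

*Remark:* If the step covariance is $qI$, a change of units turns (1) into $\log(1/(\rho q))\sim4\pi\kappa q/p^2$. To leading order in heavy clutter, the relevant area is thus the variance of the motion between scans, and not the size of the measurement gate.

## III. SPARSE SCENES

This section proves Proposition 1 by constructing an estimator that satisfies (3). The flow of targets through space-time is estimated locally, and conservation is then used to correct the errors.

### A. Local Estimates of the Flow

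Put $\Lambda=\lceil\sqrt n\rceil$, $R=L/\Lambda$ and $T=R^2$. For $n\ge1$ we have $1/(4\rho)\le T\le1/\rho$. If $\rho_0$ is small, the hypothesis gives

$$4\pi\kappa\le(1-\varepsilon/3)\,p^2\log T. \tag{5}$$

Measure length in units of $R$ and time in units of $T$. The torus now has side $\Lambda$, and the target density is at most 1. Distances between points of space-time are taken in the maximum norm.

A *walker* is a target that lives forever, with its path interpolated by Brownian motion, together with its measurements. Let $P_\lambda$ be the law of the clutter and a Poisson system of walkers of density $\lambda$. A walker is *present* in a space-time box if its path or one of its measurements meets the box.

The largest displacement of a walker's path and measurements during one unit of time has Gaussian tails, uniformly in $T\ge1$. Standard Gaussian estimates then give two facts for $r\ge1$. The mean number of walkers present in a box of radius $r$ is at most $C\lambda r^2$. The mean number of these whose path or measurements travel a distance $r$ within a time $O(r)$ is at most $C\lambda e^{-cr}$.

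Divide space-time into unit cubes $u+[0,1]^3$, indexed by their corners $u$. The *flux* through an oriented face is the net number of crossings by walker paths. It is almost surely well defined, because the paths avoid the edges of the cubes. The net flux out of every cube is zero. The upward flux through a face of constant time is the number of walkers on that face.

A *local rule* estimates the six fluxes of cube $u$ from the measurements in $U_u=u+(-1,2)^3$. Call $u$ *bad* if there is a subset of the walkers such that the rule, given the clutter and the measurements of that subset, fails to return the fluxes of that subset. This event is increasing in the set of walkers. It depends only on the clutter in $U_u$ and the walkers present there.

**Lemma 1.** *For every $\eta>0$ there are $T_0,\Lambda_0$, depending only on $\eta,p,\sigma,\varepsilon$, such that if $T\ge T_0$, $\Lambda\ge\Lambda_0$ and (5) holds, then some local rule satisfies $P_2(u\text{ is bad})\le\eta$ for all $u$.*

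### B. The Errors Are Sparse

Walkers revisit the same region for a long time, so bad cubes are strongly dependent. A small increase in density compensates for this.

**Lemma 2.** *Let $A,A'$ be increasing events attached to two boxes of radius $2r$ whose centres are between $10r$ and $40r$ apart. Suppose each is determined by the clutter in its box and by the walkers present there, during the time span of that box. Let $\lambda\ge1$, $\lambda'=\lambda+r^{-1/8}\le2$ and $\Lambda\ge100r$. For large $r$, uniformly in $T\ge1$ and $\kappa$,*

$$P_\lambda(A\cap A')\le P_{\lambda'}(A)P_{\lambda'}(A')+\exp(-cr^{1/4}).$$

Both lemmas are proved in Appendix A.

Let $r_j=20^jr_0$, where $r_0$ is a large integer. Given a set $\mathcal E$ of cubes, call $u$ *0-bad for $\mathcal E$* if $u\in\mathcal E$. Call $u$ *$j$-bad* if two $(j-1)$-bad cubes lie within distance $r_j$ of $u$ and are at least $10r_{j-1}$ apart. This property depends only on the cubes within distance $20r_j/19$ of $u$.

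Set $\lambda_0=2$ and $\lambda_j=\lambda_{j-1}-r_{j-1}^{-1/8}$. For large $r_0$, every $\lambda_j\ge1$. Let $\pi_j$ be the largest $P_{\lambda_j}$-probability that a given cube is $j$-bad for the set of bad cubes. As long as $100r_j\le\Lambda$, Lemma 2 gives

$$\pi_j\le(3r_j)^6\big(\pi_{j-1}^2+\exp(-cr_{j-1}^{1/4})\big).$$

Put $C_0=2\cdot3^6\cdot20^{12}$. Since $20^{1/4}>2$, a sufficiently large $r_0$ makes this recursion preserve the bound

$$\pi_j\le C_0^{-1}r_j^{-6}\exp(-2^j). \tag{6}$$

Fix such an $r_0$. Lemma 1 supplies (6) for $j=0$ when $\rho_0$ is small and $n$ is large. Hence (6) holds at all these scales.

We also need a deterministic fact.

(F) *If a chain of adjacent cubes in $\mathcal E\cup\mathcal E'$ starts at $u$ and reaches distance $2r_j$ from $u$, then $u$ is $j$-bad for $\mathcal E$ or for $\mathcal E'$.*

This is clear for $j=0$. For $j\ge1$, take cubes on the chain at distances $0$, $10r_{j-1}$ and $20r_{j-1}$ from $u$. By induction each is $(j-1)$-bad for one of the two sets. Two of them are so for the same set, which proves (F).

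### C. Proof of Proposition 1

Let $J$ be the least integer with $2^J\ge4\log n$, and put $\ell=\lceil5r_JT\rceil$. Since $4<\log_2 20<9/2$, for large $n$ we have $\log^4n\le\ell\le\log^{9/2}n$ and $100r_J\le\Lambda$. The last $\ell$ scans suffice to apply the local rule in a slab of $4r_J+1$ layers of cubes.

A *flow* assigns integers to the oriented faces of the slab, with zero net flux out of each cube. Its *total* is its upward flux through the top faces of the middle layer. Its *disagreement set* consists of the cubes where it differs from the output of the local rule. Its *cost* is the number of middle-layer cubes that are $J$-bad for its disagreement set.

Consider the flows whose values on the top faces of the middle layer lie in $[0,\ell]$. Choose one of least cost, and let $\widetilde N$ be its total.

Two such flows, with costs $D$ and $D'$, have totals differing by at most $\ell(D+D')$. To see this, join adjacent cubes when the flows differ on their common face. If a connected component does not reach the top layer, sum the conservation law over its cubes above the middle layer. This shows that the component contributes zero to the difference of totals. If a component joins the middle layer to the top layer, all its cubes lie in the union of the two disagreement sets. By (F), each of its middle-layer cubes is counted in $D$ or $D'$, and each contributes at most $\ell$.

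The targets alive during all of the last $\ell$ scans form a Poisson system of walkers of density at most 1. Let $N^\circ$ be their number and $D^\circ$ the cost of their true flow. The other targets alive during these scans can be extended to a Poisson system of density at most $2\mu\ell$. A cube counted in $D^\circ$ is either $J$-bad for the bad cubes of the first system, or has a member of the second system present within distance $2r_J$. By (6) and monotonicity,

$$\mathbf ED^\circ\le\Lambda^2\big(n^{-4}+C\mu\ell^3\big).$$

If no top face of the middle layer holds more than $\ell$ walkers, the true flow takes part in the minimisation, and $|\widetilde N-N^\circ|\le2\ell D^\circ$. The opposite event has probability at most $\Lambda^2e^{-c\ell}$. The error is always at most $\Lambda^2\ell+N^\circ$, so this event contributes $o(1/n)$ to the mean error, by the Cauchy–Schwarz inequality. Finally, $\mathbf E|N_k-N^\circ|\le n\mu\ell$. Hence

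$$\mathbf E|\widetilde N-N_k|\le o(1/n)+Cn\mu\ell^4,$$

which implies (3). ∎

## IV. CROWDED SCENES

This section proves Proposition 2 by adding a fictitious target, called a *ghost*, whose motion is hard to predict. Among the unlabelled target positions, the ghost passes for an ordinary target. Among the measurements, it is almost invisible.

### A. The Ghost

Return to the original units, and write $d$ for Euclidean distance on the torus. Take new integers $R\ge2$ and $M\ge1$, set $T=R^2$, and assume

$$MT\le L^2. \tag{7}$$

Divide the steps $1,\dots,MT$ into $M$ *epochs* of length $T$. In this section a walker performs a Gaussian random walk from its starting time until time $MT$. After each step it carries an independent detection *flag*, which is on with probability $p$.

Fix a non-empty set $\mathcal S\subseteq\{0,\dots,M-1\}$. Draw $s$ uniformly from $\mathcal S$ and $Y_s$ uniformly from $E$. With independent $\omega_{j,i}$ uniform on $[0,1]^2$, define the *skeleton* by

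$$Y_m=Y_{m-1}+R\Big((1,1)+\frac17\sum_{j\ge0}2^{-j/4}\,\omega_{j,\lceil m/2^j\rceil}\Big),\qquad m>s. \tag{8}$$

Its increments lie in $[R,2R]^2$.

The ghost starts at $Y_s$ at time $sT$. In each epoch $m>s$, given the skeleton and its own past, it moves as a walker conditioned to stay within $5R$ of $Y_m$ and to finish within $R$ of $Y_m$. When $p<1$, a *silent* ghost is also conditioned to have its flag off at the last step of each epoch.

Each epoch begins within $4R$ of $Y_m$. By Brownian scaling, the conditioning event has probability at least $1/B$. Here $B$ is an absolute constant, divided by $1-p$ in the silent case. Given the skeleton, the law of the ghost therefore has a density

$$W=\prod_{m>s}w_m,\qquad 0\le w_m\le B,$$

with respect to the law of a walker. Each $w_m$ has conditional mean 1 when the earlier factors are positive.

### B. Hiding the Ghost

A *crowd* consists of independent Poisson systems of walkers. The *background* starts at time 0 with density

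$$\lambda=(\log R)^5/T.$$

For each $s\in\mathcal S$, a system of *sources* starts at time $sT$ with density $\nu>0$. The *record* of the crowd lists the initial positions of the background and, for each step, the unlabelled set of new positions and flags of the walkers making that step.

**Lemma 3.** *If $R\ge R_0(B)$, adding an independent ghost, silent or not, changes the law of the record in total variation by at most*

$$C\Big(\frac1{\nu|\mathcal S|L^2}+\frac{MT}{L^2}\Big)^{1/2},$$

*where $C$ depends only on $B$.*

**Lemma 4.** *Let $R=\lfloor\rho_*^{-1/2+\varepsilon/4}\rfloor$, and let each step be a scan. If $\kappa$ is sufficiently large in terms of $p,\sigma,\varepsilon$, adding the measurements of a non-silent ghost changes the law of the clutter by at most $C(MT/L^2)^{1/2}$ in total variation.*

The proofs are in Appendix B.

### C. Proof of Proposition 2

In case (a), take $R$ from Lemma 4. For large $\kappa_0$ we have $R\ge R_0(B)$ and $\lambda\le\rho/4$. Let $M=\lceil1/(hT)\rceil$, and identify the steps with the scans $k-MT+1,\dots,k$. Condition (7) holds when $nh$ is large. Also $\mu MT\le\sqrt\mu+\mu T\le1/2$ when $\mu$ is small.

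The targets that survive this whole window thus have density at least $\rho/2$. Extract a background from them by independent thinning, and choose the sources as follows.

- If $h=1/k$, the window starts before the first observed scan. Take $\mathcal S=\{0\}$, and extract sources of density $\nu=\rho/4$ from the remaining survivors.
- Otherwise $h=\sqrt\mu$. Take $\mathcal S=\{0,\dots,M-1\}$. The sources are the targets that are born at the first scan of an epoch and survive to scan $k$, thinned to density $\nu=\rho\mu/2$. Since births are uniform, each may be regarded as starting, unobserved, one scan earlier.

With either choice, the bounds of Lemmas 3 and 4 are at most $C/\sqrt{nh}$.

The pair $(N_k,Z_{1:k})$ is obtained from the record by a Markov kernel. This kernel draws the past of the background given its initial positions, and adds the measurement noise, all remaining targets and the clutter. Applied to the record with a ghost, it returns $N_k+1$ together with $Z_{1:k}$ augmented by the ghost's measurements. Lemma 3 bounds the distance between these two outputs. Lemma 4 bounds the effect of removing the ghost's measurements. This proves (4).

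In case (b), use a silent ghost and a fixed integer $R\ge R_0(B)$. Multiply all lengths by $R$, and write each motion between scans as a sum of $T$ unit Gaussian steps. An epoch is now one scan interval, and only its last flag is used. The density becomes $\rho/T$, which is at least $4\lambda$ if $\rho\ge\rho_1=4(\log R)^5$. Repeat the argument with $M=\lceil1/h\rceil$, on the torus of side $RL$. The ghost produces no measurements, so Lemma 3 alone gives (4).

Finally, let $\delta=C/\sqrt{nh}$ be the bound in (4), and let $\Delta=N_k-\widehat N(Z_{1:k})$ for any estimator. For every real $x$,

$$P(x-1<\Delta\le x)=P(\Delta\le x)-P(\Delta+1\le x)\le\delta.$$

When $\delta\le1/8$, it follows that $P(|\Delta|\le1/(8\delta))\le1/2$. Thus $e_k\ge1/(16\delta)$. The upper bound is (2). ∎

## V. CONCLUSION

For long-lived, diffusing targets in the plane, the optimal multi-target filter has two distinct regimes of counting accuracy. In heavy clutter their boundary is given by (1). The failure in crowded scenes belongs to the posterior itself, so it cannot be repaired by more particles or by higher order moments.

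Several questions remain. At a fixed clutter level, we have not shown that the regimes meet at a single density. Only the logarithmic asymptotics of their boundaries are shown to coincide. The bound (3) is useful only when births and deaths are sufficiently rare, and its logarithmic exponents have not been optimised. No claim is made about the running time of the estimator in Section III. Finally, the nearly constant velocity model simulated in [20] scales differently and is not covered.

## VI. APPENDIX A (PROOFS OF LEMMAS 1 AND 2)

Let $K_t$ be the planar $\mathcal N(0,tI)$ density, so that $K_t\le1/(2\pi t)$ and $\int K_t^2=1/(4\pi t)$. Put

$$\alpha=\varepsilon/12,\quad m=\lceil(\log\log T)^2\rceil,\quad G=\mathbf Z\cap[T^\alpha,T^{1-\alpha}],\quad \Gamma=\sum_{g\in G}\frac1{4\pi g}.$$

By (5), $\kappa/(p^2\Gamma)\le1-\varepsilon/7$ for large $T$.

Let $f$ be continuous with compact support in $U=(-1,2)^3$. In the original units, let $\widetilde Z_t$ be the counting measure of $Z_t$ minus $\kappa\,dz$, restricted to $(z/R,t/T)\in U$. Define

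$$S_f=\frac1{Tp^m\Gamma^{m-1}}\sum\int f\Big(\frac{z_1}R,\frac{t_1}T\Big)\prod_{i=2}^mK_{t_i-t_{i-1}}(z_i-z_{i-1})\prod_{i=1}^m\widetilde Z_{t_i}(dz_i), \tag{9}$$

where the sum is over scans $t_1<\dots<t_m$ with consecutive gaps in $G$. We call $(z_i,t_i)_{i\le m}$ a *chain*.

**Lemma A.1:** *For a planar Poisson system of density 1, with rescaled paths $x^i$,*

$$S_f\to\sum_i\int f(x^i_s,s)\,ds$$

*in probability as $T\to\infty$. The convergence is uniform in $\kappa$ satisfying (5) and in the offset of the scan times.*

*Proof:* With probability arbitrarily close to 1, uniformly in $T$, all walkers present in $U$ lie in a fixed large ball at time 0. We may therefore work with a fixed finite number $b$ of independent walkers.

Write $\widetilde Z_t$ as centred clutter plus target measurements. Expand (9) according to the set $I\subseteq\{1,\dots,m\}$ of indices at which centred clutter is used.

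*All indices in $I$.* Different scans have independent centred clutter. The second moment of this term is thus at most

$$\frac{CT^2\kappa^m\Gamma^{m-1}}{T^2p^{2m}\Gamma^{2m-2}}\le C(\log T)(1-\varepsilon/7)^{m-1}\to0.$$

*Some but not all indices in $I$.* Condition on the walkers. Before normalisation, the second moment is a sum over pairs of chains that coincide at the indices in $I$, with each shared point integrated against $\kappa\,dz$. Fix $j\notin I$. Since the chains share a point, their $j$th times differ by at most $2mT^{1-\alpha}$. There are therefore at most $Cmb^2T^{2-\alpha}$ choices for their $j$th points.

Bound $f$ by its supremum, and sum out the other indices from both ends towards $j$. An index outside $I$ contributes at most $(2b\Gamma)^2$. An index in $I$ contributes at most $2\kappa\Gamma$, because $\int K_g(z-x)K_{g'}(z-x')\,dz\le1/(2\pi g)$. Since $(C\log^2T)^m=T^{o(1)}$, the normalised second moment is at most $T^{-\alpha+o(1)}$. There are only $2^m=T^{o(1)}$ sets $I$, so the sum of these terms tends to zero.

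*No index in $I$.* Almost surely the rescaled paths are continuous and stay a positive distance apart during $[-1,2]$, since planar Brownian motions do not meet. The largest rescaled measurement error tends to zero in probability. So, with probability tending to 1, a link between different walkers has weight at most $\exp(-c'T^\alpha)$, for a random $c'>0$ independent of $T$. There are at most $(CbT)^m$ chains, so chains containing such a link are negligible.

With probability tending to 1, every chain on a single walker that starts in the support of $f$ stays in $U$. One walker then contributes

$$T^{-1}\sum_tf(z_t/R,t/T)\,\zeta_t.$$

Here $\zeta_t$ is the total kernel weight of its chains starting at scan $t$, divided by $p^m\Gamma^{m-1}$, and is zero if the walker is missed at that scan. We have $0\le\zeta_t\le(2/p)^m=T^{o(1)}$. The variables $\zeta_t$ and $\zeta_{t'}$ are independent when $|t-t'|>mT^{1-\alpha}$.

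Given the measurement errors $v_i$, the links of a chain are independent, with means

$$\frac1{4\pi g_i}\exp\Big(-\frac{|v_i-v_{i-1}|^2}{4g_i}\Big),\qquad g_i=t_i-t_{i-1}.$$

Hence $\mathbf E\zeta_t=1-O(mT^{-\alpha})$. By Chebyshev's inequality, the sum of $\zeta_t/T$ over any fixed rescaled time interval converges to the length of that interval. Approximating $s\mapsto f(x_s,s)$ uniformly by step functions completes the proof. ∎

*Proof of Lemma 1:* First work in the plane at density 1. The limits in Lemma A.1, for a countable dense family of $f$, determine the union of the space-time paths inside $U$. These paths are disjoint, so their pieces in $U$ are determined, and hence so are the six fluxes of $[0,1]^3$. The flux vector is thus a measurable function of this countable family of integrals.

Given $\eta'>0$, some continuous function of finitely many of the integrals is therefore within $1/4$ of the flux vector with probability at least $1-\eta'$. Substitute the statistics $S_f$ and round. By Lemma A.1, this rule fails with probability at most $2\eta'$ for large $T$.

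Now take density 2 and retain each walker with probability $1/2$. If the cube is bad and at most $b$ walkers are present in $U$, the rule fails on the thinned system with conditional probability at least $2^{-b}$. Thus

$$P_2(\text{bad})\le2^{b+1}\eta'+P_2(\text{more than }b\text{ are present}).$$

Choose $b$ and then $\eta'$ to make this at most $\eta/2$. By the Gaussian tail bounds, the walkers present in $U$ on the torus and in the plane can be coupled with failure probability tending to zero as $\Lambda\to\infty$, uniformly in $T$. ∎

*Proof of Lemma 2:* Suppose the centres differ by less than $10r$ in time. The boxes are then at least $6r$ apart in space, and some walker is present in both with probability at most $Ce^{-cr}$. Deleting such walkers makes the events independent and does not increase their probabilities. This gives the bound.

Otherwise, let $A'$ belong to the later box, which begins at time $s$. The event $A$ is determined before time $s-r$. Partition the torus into equal squares $Q$ of side $b\in[r^{1/4},2r^{1/4}]$, and put $v=r^{-1/4}$. The inequality

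$$K_r(y-x)\le(1+v)\exp\Big(\frac{|x-x'|^2}{2vr}\Big)K_{(1+v)r}(y-x')$$

shows that the time-$r$ transition density from any point of $Q$ is at most $(1+Cv)q_Q$. Here $q_Q$ is the periodised $K_{(1+v)r}(\cdot-x')$, averaged over $x'\in Q$. Note that $\sum_Qb^2q_Q=1$.

For each $Q$, draw an independent sequence of samples from $q_Q$ and an independent Poisson number with mean $\lambda'b^2$. Keep that many initial samples. The kept samples form a Poisson process of density $\lambda'$, independent of $A$.

Generate the time-$s$ positions of the walkers that were in $Q$ at time $s-r$ by rejection sampling from the same sequence. The number of trials is a Poisson sum of geometric variables, with mean $\lambda b^2(1+Cv)$. By a Chernoff bound, it exceeds the number kept with probability at most $2\exp(-cr^{-1/4}b^2)$.

There are $O(r^2)$ squares within distance $r$ of the later box. Walkers from other squares are present in that box with probability at most $Ce^{-cr}$. Outside these exceptional events, every walker present in the later box starts from a kept sample. Continue the other kept samples as independent walkers. Since $A'$ is increasing, it then implies the same event for a system of density $\lambda'$ independent of $A$. Together with $P_\lambda(A)\le P_{\lambda'}(A)$, this proves the lemma. ∎

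## VII. APPENDIX B (PROOFS OF LEMMAS 3 AND 4)

The periodised Gaussian density $\bar K_t$ on $E$ satisfies

$$\bar K_t\le\big((2\pi t)^{-1/2}+L^{-1}\big)^2. \tag{10}$$

Consider two skeletons $Y,Y'$ with starting indices $s,s'$ and independent variables $\omega$. Put $s_*=\max(s,s')$ and

$$\chi_m=\exp\big(-d(Y_m,Y'_m)/R\big),\qquad \Pi=\prod_{m=s_*+1}^M(1+\epsilon_0\chi_m).$$

**Lemma B.1:** *There is an absolute $\epsilon_0>0$ such that the conditional mean of $\Pi$, given both skeletons up to $s_*$, is at most 2. If the starting points are independent and uniform, then $\mathbf E\Pi\le1+CMT/L^2$.*

*Proof:* Condition on $Y'$, on the starting points, and on all variables $\omega$ used by $Y$ up to epoch $m$. The interval $(m,m+i]$ contains an aligned dyadic block of length $2^j>i/4$. Its variable has not yet been used, and it adds to $Y_{m+i}$ a uniform point of a square of side $R2^{3j/4}/7$. The conditional density of $Y_{m+i}$ is therefore at most $C(i^{-3/2}/T+1/L^2)$.

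It follows that the conditional mean of $\chi_{m+i}$ is at most $C(i^{-3/2}+T/L^2)$. By (7), these bounds sum over $i\le M$ to at most an absolute constant $C_1$. Take $\epsilon_0=1/(2C_1)$, expand $\Pi$, and condition successively. The terms with $l$ factors total at most $2^{-l}$, which gives the first claim. With independent uniform starting points, bound the first factor of each term by $\sum_m\mathbf E\chi_m\le CMT/L^2$ instead. This gives the second claim. ∎

*Proof of Lemma 3:*

*Step 1: Exchanges.* Tile $E$ by unit squares and put $a=(\log R)^{-2}$. For large $R$, the step density is at least $a$ throughout the walker's current square. A step can therefore be generated as follows. With probability $a$ the walker is *refreshed*, and moves to a uniform point of its current square. Otherwise it moves according to the residual kernel. Walkers refreshed from the same square at the same step form a *group*.

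Place a *token* on a source. Whenever its carrier is refreshed, the token passes, before the move, to a uniformly chosen member of the group. Let $\xi$ be the token's path, including flags.

The members of a group have independent, identically distributed futures. Swapping the futures of the old and new carrier thus preserves the law of the system. It also leaves the record unchanged. Consequently $\xi$ and the record have the same joint law as they would if the token never left its source.

*Step 2: A likelihood ratio.* Let $\theta=\nu|\mathcal S|L^2$ be the mean number of sources, and define

$$\mathcal L=\theta^{-1}\sum_{\text{sources }i}\mathbf E\big[W(\xi^i)\,\big|\,\text{crowd}\big].$$

The conditioning includes the refresh indicators. The expectation is over the choices of a token placed on $i$, and over a skeleton started from $i$.

We use the Mecke formula [15]. For a Poisson process $\Xi$ with intensity measure $\gamma$, it states that

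$$\mathbf E\sum_{x\in\Xi}F(x,\Xi)=\int\mathbf EF(x,\Xi\cup\{x\})\,\gamma(dx),$$

and likewise for ordered pairs of distinct points, with both points added. By this formula and Step 1, weighting the law of the crowd by $\mathcal L$ gives the record of a crowd plus an independent ghost. The required distance is thus at most $\frac12(\mathbf E\mathcal L^2-1)^{1/2}$. The same formula gives

$$\mathbf E\mathcal L^2=\theta^{-1}A_1+A_2. \tag{11}$$

Each $A_i$ is an expectation of $W(\xi)W'(\xi')$ for two tokens with independent choices and independent variables $\omega$. For $A_1$ the tokens start on one added source. For $A_2$ they start on two independent added sources. We now condition on both skeletons.

*Step 3: Separate tokens rarely meet.* Tokens on different carriers move as independent walkers until their carriers fall in the same group. By (10), this happens within $T$ steps with probability at most

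$$\eta_R=Ca^2\log R\to0.$$

*Step 4: Joined tokens soon separate.* Suppose the tokens share a carrier in a square $Q$ at time $t$. Suppose also that each has so far stayed within $5R$ of the skeleton point of each of its epochs.

Reveal, up to time $t$, the token choices and the histories of all sources and of all background walkers that have been in a token's group. By successive restriction of a Poisson process to disjoint sets, the unrevealed background is Poisson. Its intensity omits exactly those paths that were refreshed at the same step and square as a token's carrier.

Each such step removes paths of total intensity at most $\lambda a$. We claim that the probabilities of moving from these squares to $Q$ at time $t$, summed over past steps, total at most $C\log R$. The current and previous epochs contribute at most $C\log R$, by (10).

For one token, let $y_i$ be the first coordinate of its unwrapped skeleton displacement over the last $i$ epochs. The epoch $i\ge2$ places back contributes at most

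$$\frac Ci\sum_{l\in\mathbf Z}\exp\Big(-\frac{c(y_i-lL)^2}{iT}\Big).$$

For $q\le i<2q$, the $y_i$ are at least $R$ apart and span a length at most $2qR$. Those in any interval of length $L$ contribute at most $C\sqrt q$ to the sum of exponentials. This range of $i$ therefore contributes at most

$$Cq^{-1/2}(1+qR/L).$$

Summing over dyadic $q\le M$ gives a constant, by (7). This proves the claim.

The unrevealed background in $Q$ thus has mean size at least $\lambda(1-Ca\log R)\ge\lambda/2$. At the next step the carrier is refreshed with probability $a$. An unrevealed walker joins its group with probability at least $a\lambda/4$, and the tokens then choose different carriers with probability at least $1/2$. Hence they remain joined, and within $5R$ of their skeleton points, for a whole epoch with probability at most

$$\exp(-a^2\lambda T/8)=R^{-1/8}.$$

*Step 5: Iteration.* Let $V_m=2B$ if the tokens share a carrier at time $mT$, and $V_m=1$ otherwise. Condition on the information revealed before epoch $m$, and assume the earlier weights are positive.

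If the tokens start the epoch on different carriers, histories without a meeting contribute at most 1 to $\mathbf E[w_mw'_mV_m]$, by comparison with independent walkers. A meeting with $w_mw'_m>0$ requires $d(Y_m,Y'_m)\le12R$. So for large $R$,

$$\mathbf E[w_mw'_mV_m]\le1+2B^3\eta_Re^{12}\chi_m\le1+\epsilon_0\chi_m.$$

If they start on one carrier, then to finish on one carrier they must either never separate or meet again. Since $\mathbf E[w_mw'_m]\le B$, Steps 3 and 4 give

$$\mathbf E[w_mw'_mV_m]\le B+2B^3(R^{-1/8}+\eta_R)\le2B.$$

In both cases the bound is at most $V_{m-1}(1+\epsilon_0\chi_m)$. Epochs with only one token contribute a factor of mean 1. Iterating and applying Lemma B.1 gives $A_1\le4B$ and $A_2\le1+CMT/L^2$. Substitution in (11) completes the proof. ∎

*Proof of Lemma 4:* Let $\mathcal C_t$ be the clutter at scan $t$. Given the ghost's positions $\xi_t$, the likelihood ratio against clutter alone is

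$$\prod_t\Big(1-p+\frac p\kappa\sum_{z\in\mathcal C_t}\bar K_{\sigma^2}(z-\xi_t)\Big).$$

Put $\beta=p^2/\kappa$ and $H=\bar K_{2\sigma^2}$. By the covariance formula for Poisson sums, the ratio averaged over the ghost has second moment

$$\mathbf E\prod_t\big(1+\beta H(\xi_t-\xi'_t)\big). \tag{12}$$

Here $\xi,\xi'$ are independent ghosts, and the product runs over the steps made by both. It suffices to bound (12) by $1+CMT/L^2$.

Let $D$ be the corresponding product over one epoch for two independent, unconditioned walkers. The choice of $R$ gives $\beta\log T/(4\pi)\le1-\varepsilon/2$. By (7) and (10), for large $\kappa$,

$$\beta\sum_{i=1}^T\sup_x\bar K_{2i+2\sigma^2}(x)\le\beta\Big(\frac{\log T}{4\pi}+3\Big)\le1-\varepsilon/3. \tag{13}$$

Let $r=1+\varepsilon/6$. Since $\beta\sup H\to0$ uniformly in $L$, we have $(1+\beta H)^r\le1+(1+\varepsilon/5)\beta H$ for large $\kappa$. Expanding the product and applying the Markov property with (13) yields, from any starting points,

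$$\mathbf ED\le\mathbf ED^r\le8/\varepsilon. \tag{14}$$

Fix $\tau\in(0,1)$, and call two positions *close* if they are within $\tau R$. If the initial difference $x$ has torus length $d_0>\tau R$, the same expansion and the Gaussian tail give

$$\mathbf ED-1\le\frac8\varepsilon\,\beta\sum_{i=1}^T\bar K_{2i+2\sigma^2}(x)\le C_{\varepsilon,\tau}\,\beta\,e^{-d_0/R}. \tag{15}$$

From any starting points, the walkers finish close with probability at most $C\tau^2$. By (14) and Hölder's inequality,

$$\mathbf E[D;\text{ finish close}]\le\psi(\tau), \tag{16}$$

where $\psi(\tau)\to0$ as $\tau\to0$, uniformly in large $\kappa$ and in $L$.

Put $\bar V=16B^2/\varepsilon$. Let $V_m=\bar V$ if the two positions at time $mT$ are close, and $V_m=1$ otherwise. Condition on the skeletons, and express the ghosts as walkers weighted by $w_m$ and $w'_m$. Finishing close with positive weights forces $d(Y_m,Y'_m)\le3R$, so

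$$w_mw'_mDV_m\le w_mw'_m+B^2(D-1)+B^2\bar Ve^3\chi_mD\,\mathbf 1_{\text{finish close}}.$$

The distance at the start of the epoch is at least $d(Y_m,Y'_m)-8R$. Choose $\tau$ small and then $\kappa$ large. If the ghosts do not start close, (15) and (16) give

$$\mathbf E[w_mw'_mDV_m]\le1+\epsilon_0\chi_m.$$

If they start close, (14) and (16) give

$$\mathbf E[w_mw'_mDV_m]\le8B^2/\varepsilon+B^2\bar V\psi(\tau)\le\bar V.$$

By iteration, (12) is at most $\mathbf E[V_{s_*}\Pi]$. Now $V_{s_*}=1$ unless $d(Y_{s_*},Y'_{s_*})\le3R$, an event of probability at most $CT/L^2$. The two parts of Lemma B.1 therefore bound (12) by $1+CMT/L^2$. ∎
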